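# Tag, Double, Subtract: Short Proofs of the Conditional Dichotomies for Tagging-Friendly TGDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmeli, Lutz, and Przybyłko proved conditional dichotomies for single-testing, all-testing, counting, and lexicographic direct access for conjunctive queries under tagging-friendly tuple-generating dependencies (TGDs). We give short, direct proofs of all four. The lower bounds rest on one encoding of hypercliques and one alternating sum, which replaces the interpolation arguments used before. We assume that tagging takes time $O(|D|+|\mathrm{dom}(D)|^2)$ and that the hyperclique hypothesis holds, with polylogarithmic factors in the case of direct access. The original proof needs more: full TGDs for counting and direct access, and also SETH and linear time tagging for counting with quantified variables.

## 1 Introduction

Acyclic Boolean conjunctive queries (CQs) can be evaluated in linear time [16]. Under hypotheses from fine-grained complexity, variants of acyclicity also determine which self-join free CQs admit efficient testing [3, 13], counting [3, 14], direct access [7], and enumeration [1, 3]; see [15] for a survey.

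Carmeli, Lutz, and Przybyłko [5] extended the dichotomies for testing, counting, and direct access to databases that satisfy a *tagging-friendly* set of TGDs. Under such a set, each CQ has an equivalent *tagging companion* whose structure determines the complexity. Their results cover frontier-guarded full TGDs, and non-recursive sets in which each TGD has head arity at most two or at most two frontier variables. For counting and direct access, they require the TGDs to be full.

The main difficulty is that a tagged database has surplus answers with the wrong tags. For counting, these are removed in [5] by chasing the query, taking the core, coloring it, and applying an interpolation lemma of Chen and Mengel [8]. For direct access, a long proof of Bringmann, Carmeli, and Mengel [4] is adapted to quantified variables and TGDs, with translations to and from counting under prefix constraints. The lower bounds for self-join free CQs then have to be reexamined to see that they tolerate an additional $|\mathrm{dom}(D)|^2$ term.

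In this paper, we prove the four dichotomies without these results. An alternating sum over databases in which some constants are doubled cancels the surplus answers, except those whose tags are a permutation of the correct ones. A product with a fixed model, chosen to have as few symmetries as possible, turns these into a known factor. This works for arbitrary TGDs and serves both counting and direct access. All lower bounds come from one encoding, applied to the query hypergraph with an extra edge on a prefix of the answer variables. Apart from textbook properties of the chase and of cores, we import only the classical characterization of acyclic hypergraphs and, as [5] does, the algorithms for the case without constraints.

The shorter proof also gives more. Fullness is no longer needed, and for counting neither are SETH and linear time tagging. Under the triangle hypothesis, this settles a counting problem left open in [5, Section 6].

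Several ingredients are due to others. The two constructions in Section 4 are from [5], and we only shorten their verification. The hyperclique encoding is Brault-Baron's [3], and hyperedges are also checked on the answer variables in [10]. Products and cloning are standard in answer counting [8, 9, 11] and were used under TGDs in [12]. Our alternating sum is an instance of polarization, as in Ryser's formula for the permanent. Binary search for prefixes comes from [4, 7]. Our contribution is the resulting short argument, in particular Lemma 9 and the reduction from triangle detection in Theorem 10.

## 2 Preliminaries

**Conjunctive Queries.** A database $D$ is a finite set of facts, and $\mathrm{dom}(D)$ is its set of constants. A CQ $q(\bar x)$ has no constants, and w.l.o.g. its answer variables $\bar x=x_1,\dots,x_m$ are distinct. We identify $q$ with its set of atoms, which we also view as a database. The set $q(D)$ consists of the tuples $h(\bar x)$ for homomorphisms $h:q\to D$. We write $[n]=\{1,\dots,n\}$ and $\bar u\otimes\bar v=(\langle u_1,v_1\rangle,\langle u_2,v_2\rangle,\dots)$. The self-join free version $q_{\mathsf{sjf}}$ has an atom $R_{\bar y}(\bar y)$, with a fresh symbol $R_{\bar y}$, for each atom $R(\bar y)$ of $q$.

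**Hypergraphs.** The hypergraph $H(q)$ has the variable sets of the atoms as its edges. For $0\le p\le m$, the hypergraph $H_p(q)$ has the additional edge $X_p=\{x_1,\dots,x_p\}$. A hypergraph is *acyclic* if it has a join tree. The CQ $q$ is

- *acyclic* if $H(q)$, or equivalently $H_0(q)$, is acyclic;
- *free-connex* if $H_m(q)$ is acyclic;
- *weakly acyclic* if $H(q)$ becomes acyclic when the answer variables are deleted from all edges.

The *primal graph* of a hypergraph connects two vertices if they share an edge.

**Fact 1** ([2])**.** *A hypergraph is acyclic if and only if its primal graph has no chordless cycle of length at least four, and every clique of size at least three is contained in an edge of the hypergraph.*

**TGDs, Chase, Cores.** A TGD is a constant-free sentence $\phi(\bar u,\bar y)\to\exists\bar z\,\psi(\bar u,\bar z)$. Its body and head are CQs whose answer variables are the *frontier variables* $\bar u$. It holds in a database if every answer to the body is an answer to the head. It is *full* if $\bar z$ is empty, and *frontier-guarded* if the body is empty or has an atom containing all of $\bar u$.

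Throughout, $\mathcal T$ is a finite set of TGDs, and a *model* is a database that satisfies $\mathcal T$. We write $q\equiv_{\mathcal T}q'$ if the two CQs agree on all models. As usual, $\mathcal T$ is *non-recursive* if the relation symbols can be linearly ordered so that, in each TGD, all body symbols are strictly smaller than all head symbols. (The definition in [5] does not spell out strictness, but the proofs there use it.)

The Skolem chase $\mathrm{ch}(q)$ is the closure of $q$ under the following step: for a homomorphism from the body of a TGD, add the instantiated head, using nulls determined by the TGD, the variable, and the image of the frontier. If $\mathcal T$ is full or non-recursive, then $\mathrm{ch}(q)$ is a finite model and $\mathrm{ch}(q)\equiv_{\mathcal T}q$.

A *minimization* of $q$ is a $\mathcal T$-equivalent subquery from which no atom can be removed without losing equivalence. Every CQ retracts onto its *core*, and every endomorphism of the core that fixes $\bar x$ is an automorphism.

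**Query Evaluation.** We fix $q$ and $\mathcal T$ and use the word-RAM. In evaluation *w.r.t.* $\mathcal T$, the input database is promised to be a model. *Single-testing* asks whether one given tuple is an answer. *All-testing* asks this repeatedly, after preprocessing. *Counting* asks for the number of answers. *Direct access* asks, after preprocessing, for the $i$th answer in lexicographic order, or for a signal that there is none. *Enumeration* lists all answers after preprocessing.

For direct access, we number the answer variables according to the desired order. A *disruptive trio* consists of $x_i,x_j,x_l$ with $i,j<l$ such that $x_l$ shares an atom with each of $x_i$ and $x_j$, while these two share none.

**Fact 2.** *On unrestricted databases,*

1. *weakly acyclic CQs admit linear time single-testing [16];*
2. *free-connex CQs admit all-testing with linear preprocessing and constant testing time [13];*
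3. *acyclic free-connex CQs admit linear time counting [3, 15] and enumeration with linear preprocessing and constant delay [1];*
4. *acyclic free-connex CQs without disruptive trios admit direct access with linear preprocessing and logarithmic access time [7].*

Self-joins do not affect these upper bounds, since relations can be copied.

We use the hypotheses of [5]. The *hyperclique hypothesis* says that for no $k\ge3$ can one decide in time $O(n^{k-1})$ whether a $(k-1)$-uniform hypergraph on $[n]$ has a *$k$-hyperclique*, that is, $k$ vertices all of whose $(k-1)$-subsets are edges. The case $k=3$ is the *triangle hypothesis*. The *loghyperclique hypothesis* also excludes time $O(n^{k-1}\operatorname{polylog}n)$. We do not use the variant that excludes time $O(n^{k-\varepsilon})$, which according to [10] may have been refuted. The reductions themselves are unconditional.

## 3 Getting Started

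Two examples show the ideas behind the counting argument. First consider
$$q(x_1,x_2)\leftarrow R_1(x_1,y),R_2(y,x_2)\qquad\text{with}\qquad R_1(u,v),R_2(v,w)\to S(u,w).$$
Whether $q$ admits linear time counting under this TGD is left open in [5]. Let $A$ be the symmetric edge relation of a graph on $[n]$. The graph has a triangle if and only if $A\circ A$ meets $A$. Since $A\circ(A\cup\mathrm{id})=(A\circ A)\cup A$, this happens if and only if
$$|A\circ(A\cup\mathrm{id})|<|A\circ A|+|A|.\tag{1}$$
Both compositions are answer sets of $q$ on models of size $O(n^2)$, with $S=[n]^2$. So linear time counting would refute the triangle hypothesis.

Now let $q(x_1,x_2)\leftarrow R(x_1,y),R(x_2,y)$, and suppose that every constant is tagged with a variable. We want the number of answers with tags $(x_1,x_2)$. For $S\subseteq\{1,2\}$, let $n_S$ be the total number of answers after each constant with a tag $x_i$, $i\in S$, has received a twin. Consider
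$$n_{\{1,2\}}-n_{\{1\}}-n_{\{2\}}+n_\emptyset .$$
An answer with tags $(x_1,x_1)$ contributes $4-4-1+1=0$, and every other answer that misses one of the two tags cancels as well. An answer with both tags contributes $4-2-2+1=1$. As $q$ is symmetric, the sum is twice the desired number.

## 4 Tagging-Friendly TGDs

**Definition 3.** A CQ $q'(\bar x)\equiv_{\mathcal T}q(\bar x)$ is a *tagging companion* of $q$ if the following holds. Given a database $D$ over the schema of $q'_{\mathsf{sjf}}$ that contains all nullary atoms of $q'_{\mathsf{sjf}}$, one can compute in time $O(|D|+|\mathrm{dom}(D)|^2)$ a model $E$, the *tagged model*, such that for all $\bar c$,
$$\bar c\in q'_{\mathsf{sjf}}(D)\iff\bar x\otimes\bar c\in q(E).\tag{2}$$
The set $\mathcal T$ is *tagging friendly* if every CQ has a tagging companion. Tuples of the form $\bar x\otimes\bar c$ are *well tagged*.

This asks slightly less than [5, Definition 9] does for the same time bound. We do not restrict the constants of $E$, so that nulls can serve as tags. We also disregard inputs in which a nullary atom is false, since a TGD with empty body may force that atom. Our theorems therefore apply to all companions in the sense of [5] with this time bound.

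The two classes of TGDs share the following argument, which goes back to [6].

**Lemma 4.** *Let $C\supseteq q'$ be a set of atoms such that every homomorphism $q'\to C$ fixing $\bar x$ is an automorphism of $q'$. Let $E$ consist of facts $R(\bar y\otimes\bar c)$ with $R(\bar y)\in C$. Suppose that for every atom $R(\bar y)$ of $q'$,*

*(a) $R(\bar y\otimes\bar c)\in E$ implies $R_{\bar y}(\bar c)\in D$, and*

*(b) $R(\bar y\otimes a(\bar y))\in E$ for every homomorphism $a:q'_{\mathsf{sjf}}\to D$.*

*If $E$ is a model and $q'\equiv_{\mathcal T}q$, then (2) holds.*

*Proof.* We have $q(E)=q'(E)$, so (b) gives the forward direction. Conversely, let $v\mapsto\langle h(v),b(v)\rangle$ witness $\bar x\otimes\bar c\in q'(E)$. Then $h$ maps $q'$ to $C$ and fixes $\bar x$, so it is an automorphism. After precomposing with $h^{-1}$, we may assume that $h$ is the identity. By (a), $b$ then witnesses $\bar c\in q'_{\mathsf{sjf}}(D)$. ∎

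**Lemma 5.** *Let $\mathcal T$ be non-recursive and $r\ge1$. Suppose that each TGD has head atoms of arity at most $r$ or has at most $r$ frontier variables. For every minimization $q'$ of $q$, a model satisfying (2) can be computed in time $O(|D|+|\mathrm{dom}(D)|^r)$. In particular, $q'$ is a tagging companion if $r\le2$.*

*Proof.* Let $C=\mathrm{ch}(q')$, and let $N$ be the set of all atoms in instantiated heads, whether or not they belong to $q'$. Thus $C=q'\cup N$. We claim that every homomorphism $h:q'\to C$ fixing $\bar x$ satisfies
$$q'\subseteq h(q')\setminus N.$$
Otherwise, choose an atom $\beta\in q'$ outside $h(q')\setminus N$ whose symbol $R$ is largest. For $S>R$, all $S$-atoms of $q'$ lie in $h(q')\setminus N$. Since $h(q')$ has no more $S$-atoms than $q'$, none of its $S$-atoms is in $N$. So every atom of $h(q')$ belongs to $q'\setminus\{\beta\}$, or belongs to $N$ and has a symbol $\le R$. Atoms of the second kind are derived from atoms with symbols $<R$, and thus without $\beta$. Hence $h$ maps $q'$ into $\mathrm{ch}(q'\setminus\{\beta\})$. This gives $q'\setminus\{\beta\}\equiv_{\mathcal T}q'$, contradicting minimality.

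Since $|h(q')|\le|q'|$, the claim shows that $h(q')=q'$, so $h$ is an automorphism. Applied to the identity, it shows that $q'\cap N=\emptyset$.

Let $V$ be $\mathrm{dom}(D)$ with one extra constant, and put
$$E=\{R(\bar y\otimes\bar c)\mid R_{\bar y}(\bar c)\in D\}\ \cup\ \{R(\bar y\otimes\bar c)\mid R(\bar y)\in N,\ \bar c\in V^{|\bar y|}\text{ has at most $r$ distinct entries}\}.$$
This can be computed in the stated time. Condition (b) of Lemma 4 is clear, and (a) holds because $q'\cap N=\emptyset$.

To see that $E$ is a model, let $v\mapsto\langle h(v),b(v)\rangle$ map the body of a TGD to $E$. Then $h$ maps the body to $C$, so it extends to a map that sends the head into $N$. Extend $b$ by giving all existential variables the value of one frontier variable, or one arbitrary value from $V$ if the frontier is empty. Under either assumption on the TGD, $b$ takes at most $r$ values on each head atom. So the head is mapped into $E$. ∎

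**Lemma 6.** *If all TGDs in $\mathcal T$ are frontier-guarded and full, then the core $q'$ of $\mathrm{ch}(q)$ is a tagging companion of $q$, and the tagged model can be computed in linear time.*

*Proof.* The core $q'$ is a model: if a body maps into $q'$, then the instantiated head lies in $\mathrm{ch}(q)$ and is fixed by the retraction onto $q'$.

Call an assignment $a$ to some variables of $q'$ *consistent* if $S_{\bar z}(a(\bar z))\in D$ for every atom $S(\bar z)\in q'$ whose variables are all assigned. Restrictions of consistent assignments are consistent. Put
$$E=\{R(\bar y\otimes a(\bar y))\mid R(\bar y)\in q',\ a\text{ is a consistent assignment to }\bar y\}.$$
A constant number of selections and semijoins computes $E$ in linear time. Conditions (a) and (b) of Lemma 4 hold, and we may take $C=q'$.

To see that $E$ is a model, let $v\mapsto\langle h(v),b(v)\rangle$ map a nonempty body to $E$. The image of the guard provides a consistent assignment $a$ with $b=a\circ h$ on the frontier. For each head atom $S(\bar u)$, we have $S(h(\bar u))\in q'$ because $q'$ is a model. Restricting $a$ to $h(\bar u)$ gives $S(h(\bar u)\otimes b(\bar u))\in E$. If the body is empty, the head consists of nullary atoms of $q'$, and these are in $E$ by the assumption on $D$. ∎

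## 5 Single-Testing and All-Testing

We first set up the encoding that is used in all lower bounds. The *traces* of a hypergraph on a vertex set $W$ are the sets $e\cap W$ for edges $e$. The inclusion-maximal traces are the *sides* of $W$. We call $W$ an *obstruction with parameter $k$* in two cases:

- *Cycle:* $W=\{w_1,\dots,w_\ell\}$ with $\ell\ge3$, the sides are $\{w_1,w_2\},\dots,\{w_{\ell-1},w_\ell\},\{w_\ell,w_1\}$, and $k=3$.
- *Simplex:* $k=|W|\ge4$, and the sides are all $(k-1)$-subsets of $W$.

A chordless cycle of length at least four is an obstruction, and so is a minimal clique that lies in no edge. Conversely, every obstruction is of one of these two forms. By Fact 1, a hypergraph is cyclic if and only if it has an obstruction.

**Lemma 7.** *Let $W$ be an obstruction with parameter $k$ in $H_p(q')$. Given a $(k-1)$-uniform hypergraph $G$ on $[n]$, one can compute in time $O(n^{k-1})$ a database $D$ and a set $P\subseteq[n]^p$ such that $G$ has a $k$-hyperclique if and only if some answer in $q'_{\mathsf{sjf}}(D)$ starts with a tuple from $P$. Moreover, $\mathrm{dom}(D)\subseteq[n]$, $D$ contains all nullary atoms of $q'_{\mathsf{sjf}}$, and answer variables outside $W$ have value $1$ in every answer.*

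*Proof.* Suppose that each side $s$ is given a relation $Z_s\subseteq[n]^s$. For an edge $e$ of $H_p(q')$, call $a:e\to[n]$ *allowed* if it equals $1$ outside $W$ and, in case $e\cap W$ is a side $s$, satisfies $a|_s\in Z_s$. As $|e\cap W|\le k-1$, the allowed assignments can be listed in time $O(n^{k-1})$.

Let $D$ contain $R_{\bar y}(a(\bar y))$ for every atom $R(\bar y)$ of $q'$ and every allowed assignment $a$ to its variables. Let $P$ consist of the allowed assignments to $X_p$. Every side is the trace of an edge. So some answer starts with a tuple from $P$ if and only if some map $W\to[n]$ satisfies all relations $Z_s$.

For a simplex, let $Z_s$ say that the values on $s$ form an edge of $G$. For a cycle, do so for three sides and use equality on the others. In both cases, a map satisfying all $Z_s$ exists if and only if $G$ has a $k$-hyperclique. ∎

Suppose that $q'$ is a tagging companion of $q$. Since $n^2\le n^{k-1}$, the tagged model $E$ of this database $D$ can be computed in time $O(n^{k-1})$, which also bounds its size. By (2),
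$$G\text{ has a $k$-hyperclique}\iff\text{a well-tagged answer in $q(E)$ starts with }(x_1,\dots,x_p)\otimes\bar c\text{ for some }\bar c\in P.\tag{3}$$

In all of the following theorems, the upper bounds are Fact 2 applied to $q'$, so we prove only the lower bounds.

**Theorem 8.** *Let $q'$ be a tagging companion of $q$ w.r.t. $\mathcal T$, and assume the hyperclique hypothesis.*

1. *Single-testing $q$ w.r.t. $\mathcal T$ is possible in linear time exactly when $q'$ is weakly acyclic.*
2. *All-testing $q$ w.r.t. $\mathcal T$ is possible with linear preprocessing and constant testing time exactly when $q'$ is free-connex.*

*Proof.* If $q'$ is not weakly acyclic, then $H_0(q')$ has an obstruction that contains no answer variable. Use (3) with $p=0$. The only possible well-tagged answer is $\bar x\otimes(1,\dots,1)$, so one test on $E$ decides whether $G$ has a $k$-hyperclique.

If $q'$ is not free-connex, then $H_m(q')$ has an obstruction. Use (3) with $p=m$: preprocess $E$ and test $\bar x\otimes\bar c$ for every $\bar c\in P$.

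Tuples with a constant outside $\mathrm{dom}(E)$ are rejected directly. In both cases, the total time is $O(n^{k-1})$. ∎

## 6 Counting

The next lemma isolates the well-tagged answers. We state it with a prefix so that it also applies to direct access. Let $\#(F,\bar v)$ denote the number of answers in $q(F)$ that start with $\bar v$.

**Lemma 9.** *Let $\mathcal T$ be any finite set of TGDs, $q(x_1,\dots,x_m)$ any CQ, $0\le p\le m$, and $I=\{p+1,\dots,m\}$. There are an integer $g\ge1$ and constants $d_1,\dots,d_m$ with the following property. From a model $E$, one can compute in linear time models $E_S$, for $S\subseteq I$, such that for every $\bar u=(x_1,\dots,x_p)\otimes\bar c$, the number of well-tagged answers in $q(E)$ that start with $\bar u$ is*
$$\frac1g\sum_{S\subseteq I}(-1)^{|I\setminus S|}\ \#\big(E_S,\ (d_1,\dots,d_p)\otimes\bar u\big).\tag{4}$$

*Proof.* We use two operations on databases.

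- The *product* $F\times F'$ has the facts $R(\bar a\otimes\bar b)$ with $R(\bar a)\in F$ and $R(\bar b)\in F'$. For any CQ, $\bar a\otimes\bar b$ is an answer on the product if and only if $\bar a$ and $\bar b$ are answers on the factors.
- To *double* a set of constants in $F$, give each of them a fresh twin, and take all facts that become facts of $F$ when twins are replaced by their originals. For any CQ, a tuple is an answer on the result if and only if this replacement turns it into an answer on $F$.

Applying these descriptions to bodies and heads shows that both operations turn models into models.

*A least symmetric answer.* For a permutation $\sigma$ of $I$, let $\bar a^\sigma$ be the $m$-tuple $\bar a$ with the positions in $I$ permuted by $\sigma$. For a model $F$ and $\bar a\in q(F)$, let
$$\Gamma(F,\bar a)=\{\sigma\mid\bar a^\sigma\in q(F)\}.$$
Such pairs $(F,\bar a)$ exist, as the database of all facts over a single constant shows. Fix a pair $(M,\bar d)$ for which $\Gamma=\Gamma(M,\bar d)$ has minimum size $g$. We have $g\ge1$ because $\Gamma$ contains the identity. The pair does not depend on $E$ and is built into the algorithm.

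For $\bar a\in q(E)$, we have $\Gamma(M\times E,\bar d\otimes\bar a)=\Gamma\cap\Gamma(E,\bar a)$, so minimality gives $\Gamma\subseteq\Gamma(E,\bar a)$. Thus each $\sigma\in\Gamma$ maps the finite set $q(E)$ injectively into itself, and hence onto itself. It follows that, for all $m$-tuples $\bar a$ and all $\sigma$,
$$(\bar d\otimes\bar a)^\sigma\in q(M\times E)\iff\sigma\in\Gamma\text{ and }\bar a\in q(E).\tag{5}$$

*The alternating sum.* For $i\in I$, let $B_i$ be the set of constants of $M\times E$ of the form $\langle d_i,\langle x_i,c\rangle\rangle$. These sets are pairwise disjoint. Obtain $E_S$ from $M\times E$ by doubling $\bigcup_{i\in S}B_i$. This takes linear time.

Let $\bar v=(d_1,\dots,d_p)\otimes\bar u$. Consider an answer in $q(M\times E)$ that starts with $\bar v$, and let $t_i$ be the number of positions in $I$ at which it has an entry from $B_i$. It accounts for exactly $\prod_{i\in S}2^{t_i}$ of the answers counted by $\#(E_S,\bar v)$. Its contribution to the sum in (4) is therefore
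$$\sum_{S\subseteq I}(-1)^{|I\setminus S|}\prod_{i\in S}2^{t_i}=\prod_{i\in I}(2^{t_i}-1).$$
Since $\sum_i t_i\le|I|$, this is $1$ if all $t_i$ equal $1$, and $0$ otherwise.

So the sum counts the answers of the form $(\bar d\otimes\bar a)^\sigma$, where $\bar a$ is a well-tagged tuple that starts with $\bar u$. The tags of such an answer determine $\sigma$, and hence the answer determines $\bar a$. By (5), the sum is $g$ times the number of those $\bar a$ that lie in $q(E)$. ∎

**Theorem 10.** *Let $q'$ be a tagging companion of $q$ w.r.t. $\mathcal T$, and assume the hyperclique hypothesis. Counting for $q$ w.r.t. $\mathcal T$ is possible in linear time exactly when $q'$ is acyclic and free-connex.*

*Proof.* Suppose that $q$ admits linear time counting w.r.t. $\mathcal T$. By (2) and Lemma 9 with $p=0$, we can compute $|q'_{\mathsf{sjf}}(D)|$ in time $O(|D|+|\mathrm{dom}(D)|^2)$ for every $D$ as in Definition 3. If $q'$ is cyclic, Lemma 7 with $p=0$ then detects $k$-hypercliques in time $O(n^{k-1})$.

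Now let $q'$ be acyclic but not free-connex, and let $W$ be an obstruction in $H_m(q')$. It is not an obstruction in $H(q')$. So $X_m\cap W$ is a side that is not the trace of an atom, while all other sides are traces of atoms. If $W$ were a simplex, any two of its vertices would lie in at least two sides, and so in a common atom. Then $W$ would be a clique of the primal graph of $H(q')$ that lies in no edge, contradicting Fact 1. Hence $W$ is a cycle, which we number so that $X_m\cap W=\{w_\ell,w_1\}$.

Given $A,B\subseteq[n]^2$, build $D$ as in the proof of Lemma 7, with $A$ on $(w_1,w_2)$, $B$ on $(w_2,w_3)$, and equality on $(w_i,w_{i+1})$ for $3\le i<\ell$. The remaining side plays no role in $D$. The answers in $q'_{\mathsf{sjf}}(D)$ are exactly the tuples that have a pair from $A\circ B$ at $(w_1,w_\ell)$ and $1$ elsewhere. We can thus compute $|A\circ B|$ in time $O(n^2)$. By (1), doing so twice detects triangles. ∎

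If $q$ has no quantified variables, then it is free-connex, and by Fact 2 and Theorem 8 so is $q'$. The condition in Theorem 10 then reduces to acyclicity of $q'$. This gives the separate dichotomy for full CQs in [5].

## 7 Lexicographic Direct Access

**Theorem 11.** *Let $q'$ be a tagging companion of $q$ w.r.t. $\mathcal T$, fix an order of the answer variables, and assume the loghyperclique hypothesis. Direct access for $q$ w.r.t. $\mathcal T$ is possible with linear preprocessing and polylogarithmic access time exactly when $q'$ is acyclic, is free-connex, and has no disruptive trio.*

*Proof.* If one of the three conditions fails, then some $H_p(q')$ is cyclic. For the first two, take $p=0$ and $p=m$. For a disruptive trio $x_i,x_j,x_l$, take $p=l-1$. The edge $X_p$ then makes the trio a clique, which lies neither in $X_p$ nor in an atom.

Given $G$, construct $E$ and $P$ as in (3), and run the preprocessing on each of the models $E_S$ from Lemma 9. This takes time $O(n^{k-1})$. The list of answers on $E_S$ has length $n^{O(1)}$, and the answers with a given prefix $\bar v$ are consecutive in it. Two binary searches, treating out-of-bound positions as larger than all tuples, therefore compute $\#(E_S,\bar v)$ with $O(\log n)$ accesses.

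Evaluate (4) for every $\bar c\in P$. By (3), $G$ has a $k$-hyperclique if and only if one of the values is positive. The total time is $O(n^{k-1}\operatorname{polylog}n)$. ∎

By Lemmas 5 and 6, Theorems 8, 10, and 11 apply to every CQ $q$ in the following cases:

1. $\mathcal T$ is non-recursive, and each TGD has head arity at most two or at most two frontier variables. Here $q'$ is any minimization of $q$.
2. $\mathcal T$ consists of frontier-guarded full TGDs. Here $q'$ is the core of $\mathrm{ch}(q)$.

## 8 Enumeration

The enumeration dichotomy that [5] obtains by tagging also follows from (3). It needs tagged models with $O(|\mathrm{dom}(D)|+1)$ constants. This is guaranteed by the definition in [5], and it holds in Lemmas 5 and 6.

**Theorem 12.** *Let $q$ have arity at most two, let $q'$ be a tagging companion with such tagged models, and assume the hyperclique hypothesis. Enumeration for $q$ w.r.t. $\mathcal T$ is possible with linear preprocessing and constant delay exactly when $q'$ is acyclic and free-connex.*

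*Proof.* If the condition fails, use (3) with $p=0$ or $p=m$. The set $q(E)$ has $O(n^2)$ elements. Listing them and looking up the prefixes of the well-tagged ones in a table for $P$ detects $k$-hypercliques in time $O(n^{k-1})$. ∎

## 9 Conclusion

Once a tagging companion is available, the conditional lower bounds follow from the encoding in Lemma 7 and the identity (4). Lemma 9 holds for arbitrary TGDs, including those whose chase does not terminate. To extend the four dichotomies to a further class of TGDs, it therefore suffices to construct tagging companions. We do not know whether this is possible for frontier-guarded TGDs that are not full, a case raised in [5].
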